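\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{The}{Theorem}[section]
\newtheorem{lem}[The]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[The]{Definition}
\newtheorem{ex}[The]{Example}
\numberwithin{equation}{section}
\newcommand{\bA}{\bm{A}}
\newcommand{\tA}{\widetilde{\bm{A}}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Eigenvalue bounds with controlled width]{Guaranteed bounds with controlled width on the eigenvalues of preconditioned diffusion and elasticity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ladeck\'y, Pultarov\'a, and Zeman (Appl.\ Math.\ 66 (2021), 21--42) enclosed every eigenvalue of a preconditioned finite element diffusion or elasticity matrix in an interval obtained from local material data. For tensor data, their intervals need not shrink under mesh refinement. We construct guaranteed subintervals of these intervals from independent groups of about $m^d$ unknowns, $d=2,3$. For Lagrange elements of degree $p$ on quasi-uniform meshes of size $h$, the mean width is $O(1/m)$ for both equations and for measurable data. No method that sorts numbers computed from $m$ layers of elements each has a better worst-case order. For diffusion with tensor data and no Robin term, every single width is bounded by a multiple of $m^{-p/(p+d)}$ plus the oscillation of the data over a group. For multilinear elements on a uniform grid in a cube, with Dirichlet conditions and Lipschitz data, an explicit variant needs $O(N\log N)$ operations for $N$ unknowns. It can achieve mean width $O(h^{1/2})$ and, for diffusion, maximal width $O(h^{2/(d+4)})$.
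\end{abstract}

\maketitle

\section{Introduction}

In 2009, Nielsen, Tveito, and Hackbusch~\cite{NTH} related the spectrum of a Laplacian-preconditioned diffusion operator to the values of its scalar coefficient. Gergelits, Mardal, Nielsen, and Strako\v s~\cite{G} later matched the eigenvalues of the finite element (FE) discretization with the ranges of the coefficient over the supports of the basis functions. Ladeck\'y, Pultarov\'a, and Zeman~\cite{LPZ} then bounded each ordered eigenvalue from both sides for diffusion and elasticity with tensor data. Their method was reformulated in terms of local matrices and applied to other discretizations in~\cite{PL,DG}.

All these bounds use only the two extreme eigenvalues of each local problem. For continuous scalar data the two extremes approach each other as the mesh is refined. For tensor data they do not, and this limitation is pointed out in~\cite{LPZ}: if the tensor $\operatorname{diag}(2,1)$ is preconditioned by the Laplacian, then every eigenvalue receives the interval $[1,2]$ on every mesh. The spectrum of the undiscretized operator with tensor data is described in~\cite{GNS20,BNS,P3D}, and each of its points is a limit of discrete eigenvalues~\cite{GNS22}. These results do not locate the $k$th discrete eigenvalue.

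In the present paper we make the widths controllable for tensor data. We divide the unknowns into groups about $m$ elements across and use the whole spectrum of one small problem per group. The resulting intervals are guaranteed and are contained in those of~\cite{LPZ} and in the element-based intervals of~\cite{PL}. For Lagrange elements of degree $p$ on quasi-uniform, possibly unstructured, meshes in dimension $d=2,3$, we prove the following.
\begin{itemize}
\item For diffusion and elasticity with measurable data, the mean width is $O(1/m)$ (Theorem~\ref{thm1}). In the worst case over the data, this order is optimal among local methods (Theorem~\ref{thm5}).
\item For diffusion without a Robin term, every width is at most a multiple of $m^{-p/(p+d)}$ plus the oscillation of the data over a group (Theorem~\ref{thm2}). For data continuous on the closed domain, any prescribed accuracy is thus reached on all sufficiently fine meshes, for all eigenvalues at once, at linear cost plus sorting.
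\item For elasticity, and for discontinuous data, the individual widths tend to zero in the interior of the set of plane wave eigenvalues (Theorem~\ref{thm3}).
\item For Dirichlet problems with multilinear elements on a uniform grid in a cube, explicit formulas can replace the group problems. For Lipschitz data, this gives algebraic convergence rates at the same order of cost as in~\cite{LPZ} (Theorem~\ref{thm4}).
\end{itemize}

Such information matters for the conjugate gradient method, whose behaviour is governed by the positions of all eigenvalues and not by the condition number alone; see~\cite{LS,G}.

Section~2 introduces the two equations, and Section~3 their discretization and the groups of unknowns. Section~4 contains the bounds, the estimates of their widths, and a discussion of optimality and related work. Section~5 concludes the paper.

\section{Diffusion and elasticity problems}

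Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polygonal or polyhedral Lipschitz domain. Both equations lead to a bilinear form
\[
(u,v)_A=\int_\Omega(\bm\partial v)^T\bA\,\bm\partial u\,{\rm d}\bx+\int_{\partial\Omega_2}g\,uv\,{\rm d}S
\]
on the functions in $H^1(\Omega)^\nu$ that vanish on $\partial\Omega_1=\partial\Omega\setminus\partial\Omega_2$. For the \emph{diffusion equation}, $\nu=1$, $\bm\partial=\nabla$, and $\partial\Omega_1$ has positive measure. For the \emph{elasticity equation}, $\nu=d$, $\partial\Omega_2=\emptyset$, $\bm\partial u$ is the strain vector with components $e_{ii}(u)$ and $2e_{ij}(u)$, $i<j$, and $\bA$ is the $3\times3$ or $6\times6$ matrix of elastic moduli.

The preconditioning form $(u,v)_{\wA}$ is defined on the same space with data $\tA$ and $\widetilde g$. The matrices $\bA(\bx)$ and $\tA(\bx)$ are symmetric and measurable in $\bx$, and their eigenvalues lie in a fixed interval $[c_A,C_A]\subset(0,\infty)$. The functions $g,\widetilde g\ge0$ are bounded, and $c_g\widetilde g\le g\le C_g\widetilde g$ with positive constants $c_g,C_g$.

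Let $t_-(\bx)$ and $t_+(\bx)$ be the smallest and the largest eigenvalue of $\tA^{-1}(\bx)\bA(\bx)$. We set
\begin{align*}
D&=\sup_{\bx\in\Omega}\big(t_+(\bx)-t_-(\bx)\big),\\
\omega(r)&=\sup_{\bx,\bm y\in\Omega,\ |\bx-\bm y|\le r}\big(\|\bA(\bx)-\bA(\bm y)\|+\|\tA(\bx)-\tA(\bm y)\|\big).
\end{align*}
Scalar data have $D=0$.

On plane waves, $\bm\partial(\bm z e^{{\rm i}\bm\xi\cdot\bx})={\rm i}\bm B(\bm\xi)\bm z e^{{\rm i}\bm\xi\cdot\bx}$, where the real matrix $\bm B(\bm\xi)$ is linear in $\bm\xi$. For both equations,
\begin{equation}\label{korn}
|\bm B(\bm\xi)\bm z|^2\ge\tfrac12|\bm\xi|^2|\bm z|^2 .
\end{equation}
For $\bm\xi\ne\bm0$, let $\Sigma(\bx,\bm\xi)\subset[t_-(\bx),t_+(\bx)]$ be the set of eigenvalues $t$ of the $\nu\times\nu$ problem
\begin{equation}\label{acoustic}
\bm B(\bm\xi)^T\big(\bA(\bx)-t\tA(\bx)\big)\bm B(\bm\xi)\bm z=\bm0 .
\end{equation}
We call them the \emph{plane wave eigenvalues}. They depend only on the direction of $\bm\xi$, and do so continuously. For diffusion there is just one, namely $\bm\xi^T\bA(\bx)\bm\xi/\bm\xi^T\tA(\bx)\bm\xi$.

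\section{Discretization and preconditioning}

Let $\varphi_1,\dots,\varphi_N$ be the basis functions of a conforming FE space $V_h$. In elasticity each $\varphi_i$ has one non-zero component, so $N$ is always the total number of unknowns. The patch $\cP_i$ is the union of the closed elements on which $\varphi_i$ does not vanish identically. The stiffness matrices $\mathsf A$ and $\widetilde{\mathsf A}$ of the two forms are positive definite. We denote the eigenvalues of $\widetilde{\mathsf A}^{-1}\mathsf A$ by $\lambda_1\le\dots\le\lambda_N$.

Let $(u,v)_{A,\cE}$ be the contribution of an element $\cE$ to $(u,v)_A$, including the Robin term, and let
\begin{equation}\label{elem}
\alpha_\cE\,(v,v)_{\wA,\cE}\le(v,v)_{A,\cE}\le\beta_\cE\,(v,v)_{\wA,\cE},\qquad v\in V_h .
\end{equation}
We allow two choices of these constants. One is that of~\cite{LPZ}: the essential infimum of $t_-$ and the essential supremum of $t_+$ over $\cE$, extended to include the values of $g/\widetilde g$ on the Robin faces of $\cE$ where $\widetilde g\neq0$. The other is the best constants in~\eqref{elem}, as in~\cite{PL,DG}. Put
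\[
\lambda_i^{\rm L}=\min_{\cE\subset\cP_i}\alpha_\cE,\qquad \lambda_i^{\rm U}=\max_{\cE\subset\cP_i}\beta_\cE ,
\]
and let $\lambda^{\rm L}_{(k)}$ and $\lambda^{\rm U}_{(k)}$ be the non-decreasing rearrangements. The result of the cited papers is
\begin{equation}\label{old}
\lambda^{\rm L}_{(k)}\le\lambda_k\le\lambda^{\rm U}_{(k)},\qquad k=1,\dots,N .
\end{equation}

For an index set $J$, let $V_J=\operatorname{span}\{\varphi_i;\ i\in J\}$. By the \emph{eigenvalues on} a subspace we mean the generalized eigenvalues of the two forms restricted to it, counted with multiplicity. We use two standard consequences of the Courant--Fischer theorem~\cite[Chapter~4]{HJ}. First, if $(v,v)_A\ge t(v,v)_{\wA}$ on a subspace of dimension $s$, then at least $s$ eigenvalues are $\ge t$, and likewise with both inequalities reversed. Second, the ordered eigenvalues $\mu_j$ on a space and $\mu_j'$ on a subspace of codimension $r$ interlace:
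\begin{equation}\label{inter}
\mu_j\le\mu_j'\le\mu_{j+r}.
\end{equation}
In particular, an interval containing $s$ of the $\mu'_j$ contains at least $s-r$ of the $\mu_j$.

Two indices are \emph{neighbours} if their patches share an element. We partition $\{1,\dots,N\}$ into non-empty \emph{groups} $I_1,\dots,I_M$. In each group we fix a \emph{core} $I_b^\circ\subset I_b$, possibly empty, such that all neighbours of its members belong to $I_b$. We write
\[
N_b=|I_b|,\qquad n_b=|I_b^\circ|,\qquad \rho_b=N_b-n_b,\qquad\rho=\sum_b\rho_b,\qquad \Omega_b=\bigcup_{i\in I_b}\cP_i .
\]

The validity of our bounds needs nothing more. For convergence rates we assume the following.
\begin{itemize}
\item[(M)] Lagrange elements of a fixed degree $p\ge1$ are used on a shape-regular, quasi-uniform family of conforming meshes of simplices or parallelepipeds. The largest element diameter is $h$.
\end{itemize}
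Under (M), $N$ is of order $h^{-d}$, and the patch $\cP_i$ consists of the elements containing the node of $\varphi_i$. At most $C(R/h)^{d-1}$ nodes lie within distance $h$ of a piece of a hyperplane of diameter at most $R$, where $R\ge h$. The nodal interpolant satisfies, see~\cite[Chapter~1]{EG},
\begin{equation}\label{interp}
|u-\mathcal I_hu|_{H^1(\cE)}\le Ch^p|u|_{H^{p+1}(\cE)} .
\end{equation}
All cubes below are axis-parallel.

\begin{defi}\label{def1}
A partition is \emph{$m$-regular}, with a constant $C_0\ge1$, if for every $b$:
\begin{itemize}
\item[(i)] $m^d/C_0\le N_b\le C_0m^d$, $\rho_b\le C_0m^{d-1}$, and $\operatorname{diam}\Omega_b\le C_0mh$;
\item[(ii)] $\Omega_b$ contains an open cube $Q_b$ of side $mh/C_0$ with $\dist(Q_b,\partial\Omega)>h$, and every $i$ with $\cP_i\subset Q_b$ belongs to $I_b^\circ$.
\end{itemize}
\end{defi}

\begin{lem}
Under {\rm(M)}, $m$-regular partitions exist whenever $m\ge4$ and $mh\le H_0$. Here $H_0>0$ and $C_0$ depend only on $\Omega$, $p$, and the regularity of the mesh family.
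\end{lem}

\begin{proof}
Put $H=mh$. Choose a maximal set of points $\bm y_b\in\Omega$ with mutual distances at least $2H$ and with $\dist(\bm y_b,\partial\Omega)\ge H$. By maximality and the interior cone property, if $H\le H_0$, then every point of $\overline\Omega$ is within $CH$ of some $\bm y_b$. Assign each index to a point $\bm y_b$ nearest to its node, and take the largest possible cores.

The nodes of $I_b$ lie within $CH$ of $\bm y_b$ and include all nodes at distance less than $H$. This gives the bounds on $N_b$ and $\operatorname{diam}\Omega_b$. It also gives (ii) for any cube centred at $\bm y_b$ of side at most $H/2$. If $i\in I_b$ has a neighbour in another group $I_{b'}$, then its node is within $h$ of the hyperplane bisecting $\bm y_b$ and $\bm y_{b'}$, and $|\bm y_b-\bm y_{b'}|\le2CH+h$. Only a bounded number of $b'$ satisfy the last inequality. Hence $\rho_b\le C_0m^{d-1}$.
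\end{proof}

From now on, $c$ and $C$ denote positive constants depending at most on $\Omega$, $p$, the regularity of the mesh family, $C_0$, $c_A$, and $C_A$. Integrals and eigenvalues of the local problems are assumed to be computed exactly.

\section{Bounds on eigenvalues of preconditioned problems}

We first construct the bounds and estimate their mean width for both equations together. Individual widths are then studied for diffusion, for elasticity, and on uniform grids. The last part shows what local methods cannot achieve.

\subsection{Construction of the bounds}

Fix a group $I_b$. Let $\alpha_{b,1}\le\dots\le\alpha_{b,N_b}$ be the sorted numbers $\lambda_i^{\rm L}$, $i\in I_b$, and let $\beta_{b,1}\le\dots\le\beta_{b,N_b}$ be the sorted numbers $\lambda_i^{\rm U}$, $i\in I_b$. Write $\alpha_b=\alpha_{b,1}$ and $\beta_b=\beta_{b,N_b}$. Let $\mu_{b,1}\le\dots\le\mu_{b,n_b}$ be the eigenvalues on $V_{I_b^\circ}$, which are obtained from two principal submatrices of $\mathsf A$ and $\widetilde{\mathsf A}$. Extend this sequence by
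\[
\mu_{b,j}=\alpha_b\quad(j\le0),\qquad \mu_{b,j}=\beta_b\quad(j>n_b),
\]
and define
\begin{equation}\label{gam}
\gamma^{\rm L}_{b,j}=\max\{\alpha_{b,j},\,\mu_{b,j-\rho_b}\},\qquad
\gamma^{\rm U}_{b,j}=\min\{\beta_{b,j},\,\mu_{b,j}\},\qquad j=1,\dots,N_b .
\end{equation}
Collecting the numbers $\gamma^{\rm L}_{b,j}$ from all groups and sorting them gives $L_1\le\dots\le L_N$. In the same way, the numbers $\gamma^{\rm U}_{b,j}$ give $U_1\le\dots\le U_N$. Groups of one index with empty cores reproduce~\eqref{old}.

The following observation is the one on which~\cite{LPZ} rests.

\begin{lem}\label{lem1}
If $v\in V_J$, then
\[
\min_{i\in J}\lambda_i^{\rm L}\,(v,v)_{\wA}\le(v,v)_A\le\max_{i\in J}\lambda_i^{\rm U}\,(v,v)_{\wA}.
\]
In particular, the extended sequence $\mu_{b,j}$, $j\in\mathbb Z$, is non-decreasing.
\end{lem}

\begin{proof}
Sum~\eqref{elem} over the elements of $\bigcup_{i\in J}\cP_i$. The function $v$ vanishes on all other elements.
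\end{proof}

\begin{The}\label{thm1}
For both equations, any conforming FE space, and any partition,
\begin{gather}
\lambda^{\rm L}_{(k)}\le L_k\le\lambda_k\le U_k\le\lambda^{\rm U}_{(k)},\qquad k=1,\dots,N,\label{encl}\\
\lambda_k\le U_k\le L_{k+\rho}\le\lambda_{k+\rho},\qquad k=1,\dots,N-\rho,\label{shift}\\
\sum_{k=1}^N(U_k-L_k)\le\sum_{b=1}^M\rho_b(\beta_b-\alpha_b).\label{sum}
\end{gather}
If the partition is $m$-regular, then $\rho\le C_0^2N/m$ and
\begin{equation}\label{mean}
\frac1N\sum_{k=1}^N(U_k-L_k)\le\frac{C_0^2}{m}\big(\lambda^{\rm U}_{(N)}-\lambda^{\rm L}_{(1)}\big).
\end{equation}
\end{The}

\begin{proof}
The outer inequalities in~\eqref{encl} follow from~\eqref{gam}, because sorting preserves componentwise inequalities.

To prove $L_k\le\lambda_k$, put $t=L_k$. For each $b$ consider two subspaces of $V_{I_b}$. The space $W_b'$ is spanned by the $\varphi_i$, $i\in I_b$, with $\lambda_i^{\rm L}\ge t$. The space $W_b''$ is spanned by the eigenfunctions on $V_{I_b^\circ}$ with eigenvalues at least $t$. The sets
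\[
\{j;\ \alpha_{b,j}\ge t\}\quad\text{and}\quad\{j>\rho_b;\ \mu_{b,j-\rho_b}\ge t\}
\]
are final segments of $\{1,\dots,N_b\}$ of lengths $\dim W_b'$ and $\dim W_b''$. Their union is $\{j;\ \gamma^{\rm L}_{b,j}\ge t\}$. Choose as $W_b$ one of the two spaces with the larger dimension, and put $W=\bigoplus_bW_b$. Then
\[
\dim W=|\{l;\ L_l\ge t\}|\ge N-k+1 .
\]

Write $v\in W$ as $v=v'+\sum_bv_b''$. Here $v'$ collects the components from all groups where $W_b'$ was chosen, and $v_b''\in W_b''$ are the remaining components. The form $q=(\cdot,\cdot)_A-t(\cdot,\cdot)_{\wA}$ satisfies $q(v',v')\ge0$ by Lemma~\ref{lem1}, and $q(v_b'',v_b'')\ge0$ by the definition of $W_b''$. A core index has no neighbours outside its own group, so all mixed terms vanish. Thus $q(v,v)\ge0$ on $W$, which gives $\lambda_k\ge t$.

For $\lambda_k\le U_k$, put $t=U_k$ and use the $\varphi_i$ with $\lambda_i^{\rm U}\le t$ and the core eigenfunctions with eigenvalues at most $t$. The corresponding index sets are now initial segments. The same argument yields a space of dimension at least $k$ on which $q(v,v)\le0$.

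For $1\le j\le n_b$ we have $\gamma^{\rm U}_{b,j}\le\mu_{b,j}\le\gamma^{\rm L}_{b,j+\rho_b}$. Counting in each group and summing over the groups, we get for every $t$
\[
|\{l;\ L_l\le t\}|\le\rho+|\{l;\ U_l\le t\}| .
\]
The choice $t=L_{k+\rho}$ proves~\eqref{shift}. Finally,
\[
\sum_{j=1}^{N_b}(\gamma^{\rm U}_{b,j}-\gamma^{\rm L}_{b,j})\le\sum_{j=1}^{N_b}(\mu_{b,j}-\mu_{b,j-\rho_b})=\rho_b(\beta_b-\alpha_b),
\]
which gives~\eqref{sum}. For an $m$-regular partition, $\rho_b\le C_0^2N_b/m$, and~\eqref{mean} follows.
\end{proof}

The factor $C_0^2/m$ in~\eqref{mean} is independent of the data. Counting $O(n^3)$ operations for a dense eigenvalue problem of order $n$, the core problems of an $m$-regular partition cost $O(Nm^{2d})$ operations in total.

\subsection{Diffusion equation}

A small mean width does not exclude a few wide intervals. By~\eqref{gam}, however, a wide interval must contain few core eigenvalues. We therefore need a lower bound on the number of eigenvalues in a short interval that holds on unstructured meshes. The first lemma provides it for both equations.

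\begin{lem}\label{lem2}
Under {\rm(M)} there are constants $\varepsilon_0\in(0,1]$ and $C$ with the following property. Let $Q\subset\Omega$ be an open cube with centre $\bx_0$ and side $R\ge h$, and let $\dist(Q,\partial\Omega)>h$. Let $J$ contain every $i$ with $\cP_i\subset Q$. For $t\in[t_-(\bx_0),t_+(\bx_0)]$, $\eta\ge0$, and $0<\varepsilon\le\varepsilon_0$, put
\begin{align*}
Z&=\{\bm n\in\mathbb Z^d;\ 0<|\bm n|\le\varepsilon R/h,\ \dist(t,\Sigma(\bx_0,\bm n))\le\eta\},\\
\omega_Q&=\sup_{\bx\in Q}\big(\|\bA(\bx)-\bA(\bx_0)\|+\|\tA(\bx)-\tA(\bx_0)\|\big).
\end{align*}
Then at least $|Z|-C(R/h)^{d-1}$ eigenvalues on $V_J$ lie within distance $C(\eta+D\varepsilon^p+\omega_Q)$ of~$t$.
\end{lem}

\begin{proof}
We use complex-valued functions and the Hermitian extensions of all forms, which does not change the eigenvalues. Let $a_0$ and $\widetilde a_0$ be the volume forms on $Q$ with the constant data $\bA(\bx_0)$ and $\tA(\bx_0)$. Put $q_0=a_0-t\widetilde a_0$ and $\|u\|_0^2=\widetilde a_0(u,u)$. Since $t\in[t_-(\bx_0),t_+(\bx_0)]$,
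\begin{equation}\label{q0}
|q_0(u,v)|\le D\|u\|_0\|v\|_0,\qquad u,v\in H^1(Q)^\nu .
\end{equation}

\emph{Plane waves.} For each $\bm n\in Z$ choose an eigenpair $(t_{\bm n},\bm z_{\bm n})$ of~\eqref{acoustic} at $(\bx_0,\bm n)$ with $|t_{\bm n}-t|\le\eta$. Let $Y$ be the span of the functions $w_{\bm n}=\bm z_{\bm n}e^{2\pi{\rm i}\bm n\cdot\bx/R}$, so that $\dim Y=|Z|$. Integration by parts gives $a_0(w_{\bm n},v)=t_{\bm n}\widetilde a_0(w_{\bm n},v)$ for $v\in H_0^1(Q)^\nu$. The $w_{\bm n}$ are $\widetilde a_0$-orthogonal. Hence, for $u=\sum c_{\bm n}w_{\bm n}$ and such $v$,
\begin{equation}\label{res}
|q_0(u,v)|=\Big|\widetilde a_0\Big(\sum(t_{\bm n}-t)c_{\bm n}w_{\bm n},v\Big)\Big|\le\eta\|u\|_0\|v\|_0 .
\end{equation}

\emph{Interpolation.} The elements meeting $Q$ lie in the concentric cube of side $3R$. We use~\eqref{interp} and the periodicity of $u\in Y$, and then Parseval's identity with $|\bm n|/R\le\varepsilon/h$ and~\eqref{korn}. This gives
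\begin{equation}\label{err}
\|u-\mathcal I_hu\|_0\le Ch^p|u|_{H^{p+1}(Q)}\le C\varepsilon^p|u|_{H^1(Q)}\le C_1\varepsilon^p\|u\|_0 .
\end{equation}
Fix $\varepsilon_0$ so that $C_1\varepsilon_0^p\le1/2$. Then $\|u\|_0\le2\|\mathcal I_hu\|_0$.

\emph{Localization.} Let $J_Q=\{i;\ \cP_i\subset Q\}$ and $X=\{i;\ \cP_i\cap\partial Q\ne\emptyset\}$. Then $|X|\le C(R/h)^{d-1}$. Patches are connected, so the patch of any other index is disjoint from $\overline Q$. Let $Y'$ consist of those $u\in Y$ whose nodal values with indices in $X$ vanish. Then $\dim Y'\ge|Z|-|X|$. No element meeting $Q$ touches $\partial\Omega$. Therefore, for $u\in Y'$, the interpolant $\mathcal I_hu$ coincides on $Q$ with a function $u_h\in V_{J_Q}$. The linear map $u\mapsto u_h$ is injective, because $\|u\|_0\le2\|u_h\|_0$.

For $v\in V_{J_Q}$, estimates~\eqref{q0}--\eqref{err} yield
\begin{align*}
|(u_h,v)_A-t(u_h,v)_{\wA}|&\le|q_0(u,v)|+|q_0(u_h-u,v)|+C\omega_Q\|u_h\|_0\|v\|_0\\
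&\le\delta\,(u_h,u_h)_{\wA}^{1/2}(v,v)_{\wA}^{1/2},
\end{align*}
where $\delta=C(\eta+D\varepsilon^p+\omega_Q)$. Let $T$ be the operator on $V_{J_Q}$ defined by $(Tw,v)_{\wA}=(w,v)_A$. It is self-adjoint with respect to $(\cdot,\cdot)_{\wA}$. In the associated norm, we have shown that $\|(T-t)w\|\le\delta\|w\|$ on a subspace of dimension at least $|Z|-|X|$. This subspace intersects trivially the span of the eigenfunctions with eigenvalues outside $[t-\delta,t+\delta]$. So at least $|Z|-|X|$ eigenvalues on $V_{J_Q}$ lie in that interval.

\emph{Passage to $V_J$.} No index of $J_Q$ has a neighbour in $J\setminus(X\cup J_Q)$. Both matrices are therefore block diagonal on $V_{J\setminus X}$, and the eigenvalues on $V_{J_Q}$ are among those on $V_{J\setminus X}$. By~\eqref{inter}, at least $|Z|-2|X|$ eigenvalues on $V_J$ lie in $[t-\delta,t+\delta]$.
\end{proof}

For diffusion, the set $Z$ is large for every admissible $t$, including the two end points.

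\begin{lem}\label{lem3}
Consider the diffusion equation. Let $\bx_0\in\Omega$, $t\in[t_-(\bx_0),t_+(\bx_0)]$, and $f(\bm\xi)=\bm\xi^T\bA(\bx_0)\bm\xi/\bm\xi^T\tA(\bx_0)\bm\xi$. There are constants $c$ and $C$ such that, if $0<\vartheta\le1$ and $K\vartheta\ge C$, then
\[
|\{\bm n\in\mathbb Z^d;\ 0<|\bm n|\le K,\ |f(\bm n)-t|\le\vartheta D\}|\ge c\,\vartheta K^d .
\]
\end{lem}

\begin{proof}
Write $t_\pm=t_\pm(\bx_0)$. If $t_-=t_+$, then $f\equiv t$ and the claim is clear. Otherwise put $F=(f-t_-)/(t_+-t_-)$ and $s=(t-t_-)/(t_+-t_-)$. We pass to the variables $\bm\zeta=\bm O\tA(\bx_0)^{1/2}\bm\xi$ with a suitable orthogonal matrix $\bm O$. On the sphere $|\bm\zeta|=1$ we then have $F=\zeta_2^2$ if $d=2$, and $F=a\zeta_2^2+\zeta_3^2$ with some $a\in[0,1]$ if $d=3$.

We claim that $|F-s|\le\vartheta/2$ on a part of the sphere of measure at least $c\vartheta$. For $d=2$ this holds because $F=\sin^2\phi$ is $1$-Lipschitz in the polar angle $\phi$ and attains the value $s$. For $d=3$ we may assume $s\ge a$; otherwise we replace $F,s,a$ by $1-F,1-s,1-a$ and exchange $\zeta_1$ and $\zeta_3$. In cylindrical coordinates the area element is ${\rm d}\phi\,{\rm d}z$, and
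\[
F=a(1-z^2)\sin^2\phi+z^2 .
\]
For each $\phi$, this is a $2$-Lipschitz function of $z\in[0,1]$ that runs from $a\sin^2\phi\le s$ to $1$. It stays within $\vartheta/2$ of $s$ on an interval of length at least $\vartheta/4$, which proves the claim.

The change of variables distorts solid angles by a bounded factor. Hence the set
\[
G=\{\bm\xi;\ K/4\le|\bm\xi|\le K/2,\ |F(\bm\xi)-s|\le\vartheta/2\}
\]
has volume at least $c\vartheta K^d$. Moreover, $|\nabla F(\bm\xi)|\le C/|\bm\xi|$. If $K\vartheta$ is large enough, a lattice point $\bm n$ nearest to $\bm\xi\in G$ therefore satisfies $0<|\bm n|\le K$ and $|F(\bm n)-s|\le\vartheta$. The closed unit cubes centred at these lattice points cover $G$, so their number is at least the volume of $G$.
\end{proof}

We can now estimate every single width.

\begin{The}\label{thm2}
Consider the diffusion equation with $g=\widetilde g=0$. Assume {\rm(M)}, and let the partition be $m$-regular. Then
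\begin{equation}\label{unif}
U_k-L_k\le C\big(D\,m^{-p/(p+d)}+\omega(C_0mh)\big),\qquad k=1,\dots,N .
\end{equation}
\end{The}

\begin{proof}
Since sorting preserves componentwise inequalities, it suffices to bound $\gamma^{\rm U}_{b,j}-\gamma^{\rm L}_{b,j}$. Fix $b$, let $\bx_0$ be the centre of $Q_b$, and write $t_\pm=t_\pm(\bx_0)$ and $\omega=\omega(C_0mh)$. There is no Robin term, so comparison of Rayleigh quotients gives
\begin{equation}\label{range}
t_--C\omega\le\alpha_b\le\beta_b\le t_++C\omega .
\end{equation}
Put $\vartheta=\Lambda m^{-p/(p+d)}$, where the constant $\Lambda\ge C_0$ will be fixed below. If $\vartheta>1$, then~\eqref{unif} follows from~\eqref{range}. Assume $\vartheta\le1$, so that $m\ge C_0$.

Let $t\in[t_-,t_+]$. We apply Lemma~\ref{lem2} with
\[
Q=Q_b,\qquad J=I_b^\circ,\qquad\eta=\vartheta D,\qquad\varepsilon=\varepsilon_0\vartheta^{1/p}.
\]
Its set $Z$ is the one counted in Lemma~\ref{lem3} for $K=\varepsilon_0\vartheta^{1/p}m/C_0$. Since $m\vartheta^{1+d/p}=\Lambda^{1+d/p}$, we have $K\vartheta\ge c\Lambda^{1+d/p}$. For large $\Lambda$, Lemma~\ref{lem3} thus applies and gives
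\[
|Z|\ge c\,\vartheta K^d\ge c\,\Lambda^{1+d/p}m^{d-1}.
\]
The loss in Lemma~\ref{lem2} and the number $\rho_b$ are both at most $Cm^{d-1}$, independently of $\Lambda$. We can therefore fix $\Lambda$ so that, with $\delta=C(\vartheta D+\omega)$,
\begin{equation}\label{many}
[t-\delta,t+\delta]\ \text{contains more than $\rho_b$ core eigenvalues for all }t\in[t_-,t_+].
\end{equation}
After increasing $C$, \eqref{range} also gives $[\alpha_b,\beta_b]\subset[t_--\delta,t_++\delta]$.

Suppose that $\gamma^{\rm U}_{b,j}-\gamma^{\rm L}_{b,j}>2\delta$, and let $t$ be the mean of these two numbers. Both lie in $[\alpha_b,\beta_b]$, so $t\in[t_-,t_+]$. Furthermore,
\[
[t-\delta,t+\delta]\subset(\gamma^{\rm L}_{b,j},\gamma^{\rm U}_{b,j})\subset(\mu_{b,j-\rho_b},\mu_{b,j}).
\]
The last interval can contain $\mu_{b,i}$ only if $j-\rho_b<i<j$. This contradicts~\eqref{many}.
\end{proof}

If the data are continuous on $\overline\Omega$, then $\max_k(U_k-L_k)\to0$ whenever $m\to\infty$ and $mh\to0$. To meet a given tolerance on all sufficiently fine meshes, one fixed $m$ is enough. The cost is then $O(N)$ operations and two sorts.

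\begin{ex}
Take the example from~\cite{LPZ} with $\bA=\operatorname{diag}(2,1)$ and $\tA=\bm I$, where all intervals of that paper have width $1$. Here $D=1$ and $\omega=0$. For linear elements on any mesh family satisfying (M), an $m$-regular partition gives $U_k-L_k\le Cm^{-1/3}$ for all $k$.

In particular, consider a uniform mesh of right triangles in a square, with Dirichlet conditions. Let the groups consist of $m\times m$ nodes, and the cores of the inner $(m-2)^2$ nodes. The core eigenvalues are
\[
1+\frac{s_i}{s_i+s_j},\qquad s_i=\sin^2\frac{\pi i}{2(m-1)},\qquad i,j=1,\dots,m-2 .
\]
Since $\rho_b=4m-4$, estimate~\eqref{sum} shows that the mean width is less than $4/m$.
\end{ex}

\subsection{Elasticity equation}

Theorem~\ref{thm1} already controls the mean width for elasticity. For individual widths there is a new difficulty: the plane wave eigenvalues need not fill $[t_-(\bx),t_+(\bx)]$. Let $\Sigma$ be the closure of the union of the sets $\Sigma(\bx,\bm\xi)$ over all $\bm\xi\ne\bm0$ and all $\bx\in\Omega$ at which both $\bA$ and $\tA$ are continuous. For example, for two continuous isotropic materials, $\Sigma$ is the union of two closed intervals. They are the closures of the ranges of the ratio of the shear moduli and of the ratio of the longitudinal moduli.

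The next theorem also covers diffusion with discontinuous data or Robin conditions.

\begin{The}\label{thm3}
Consider either equation with fixed data, and assume {\rm(M)}. For every $\delta>0$ there are $h_\delta,c_\delta>0$ such that the following holds whenever $h\le h_\delta$ and $\rho\le c_\delta N$.
\begin{itemize}
\item[(a)] If $[\lambda_k-\delta,\lambda_k+\delta]\subset\Sigma$, then $U_k-L_k<4\delta$.
\item[(b)] If $[\lambda^{\rm L}_{(1)},\lambda^{\rm U}_{(N)}]\subset\Sigma$, then $U_k-L_k<2\delta$ for all $k$.
\end{itemize}
\end{The}

\begin{proof}
We show that no interval $[L_k,U_k]$ contains an interval $[s-\delta,s+\delta]$ with $s\in\Sigma$. Then (a) follows by taking $s=\lambda_k\pm\delta$, and (b) by taking $s=(L_k+U_k)/2$.

The set $\Sigma$ is compact. Hence there are finitely many numbers $t$, each belonging to some $\Sigma(\bx_0,\bm\xi_0)$ with a point of continuity $\bx_0$, such that every $s\in\Sigma$ is within $\delta/2$ of one of them. Fix such a $t$. Choose a cube $Q$ centred at $\bx_0$ with $\overline Q\subset\Omega$, and numbers $\eta,\varepsilon>0$, all so small that the distance in Lemma~\ref{lem2} is less than $\delta/2$. These choices do not depend on $h$.

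We have $\dist(t,\Sigma(\bx_0,\bm\xi))\le\eta$ on an open cone around $\bm\xi_0$. For small $h$, the number $|Z|$ is therefore at least a positive multiple of $h^{-d}$. Lemma~\ref{lem2} with $J=\{1,\dots,N\}$ shows that $(t-\delta/2,t+\delta/2)$ contains at least $3c_\delta N$ eigenvalues if $h\le h_\delta$. Here $c_\delta,h_\delta>0$ can be chosen common to the finitely many $t$. Thus every interval $(s-\delta,s+\delta)$ with $s\in\Sigma$ contains at least $3c_\delta N$ eigenvalues. By~\eqref{shift}, the interval $(L_k,U_k)$ contains at most $2\rho\le2c_\delta N$ of them.
\end{proof}

The condition on $\rho$ holds for all $m$-regular partitions with $m\ge C_0^2/c_\delta$. Part (b) applies, for instance, to diffusion without a Robin term in a composite of finitely many polyhedral phases with constant data, provided that the union of their intervals $[t_-,t_+]$ is connected.

\subsection{Uniform grids}

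Let $\Omega$ be a cube with Dirichlet conditions on $\partial\Omega$, discretized by multilinear elements on a uniform cubic grid. Splitting the interior nodes in each direction into nearly equal parts, we obtain groups that are boxes with $m-1$ or $m$ nodes in each direction. We assume $m\ge4$. The core of a box is obtained by removing its outer layer of nodes.

For each group choose a point $\bx_b\in\Omega_b\cap\Omega$. Let $\kappa_b\ge1$ be the smallest number such that, almost everywhere in $\Omega_b$,
\[
\kappa_b^{-1}\bA(\bx_b)\le\bA(\bx)\le\kappa_b\bA(\bx_b),\qquad
\kappa_b^{-1}\tA(\bx_b)\le\tA(\bx)\le\kappa_b\tA(\bx_b)
\]
in the sense of quadratic forms. Let $S_b(\bm\theta)$ and $\widetilde S_b(\bm\theta)$ be the $\nu\times\nu$ Fourier symbols of the stiffness stencils for the constant data $\bA(\bx_b)$ and $\tA(\bx_b)$. For diffusion, up to a factor common to both symbols,
\begin{equation}\label{symb}
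S_b(\bm\theta)=\sum_iA_{ii}(\bx_b)(2-2\cos\theta_i)\prod_{l\ne i}M_l+\sum_{i\ne j}A_{ij}(\bx_b)\sin\theta_i\sin\theta_j\prod_{l\ne i,j}M_l ,
\end{equation}
where $M_l=(2+\cos\theta_l)/3$. Put $r_b=\nu(m^d-1)-n_b$. Let $\sigma_{b,1}\le\dots\le\sigma_{b,n_b+r_b}$ be all eigenvalues of the matrices
\[
\widetilde S_b^{-1}(\bm\theta)S_b(\bm\theta),\qquad \bm\theta=2\pi\bm n/m,\quad \bm0\ne\bm n\in\mathbb Z^d\cap(-m/2,m/2]^d .
\]
For $1\le i\le n_b$, replace $\mu_{b,i}$ by $\kappa_b^{-2}\sigma_{b,i}$ in the first formula of~\eqref{gam} and by $\kappa_b^2\sigma_{b,i+r_b}$ in the second. Denote the resulting sorted sequences by $L_k'$ and $U_k'$. If the extremes of the data over one element cost $O(1)$ operations, as in the operation count of~\cite{LPZ}, the whole computation costs $O(N\log N)$ operations for any $m$.

\begin{The}\label{thm4}
In this setting, for both equations,
\[
\lambda^{\rm L}_{(k)}\le L_k'\le\lambda_k\le U_k'\le\lambda^{\rm U}_{(k)},\qquad
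\frac1N\sum_{k=1}^N(U_k'-L_k')\le C\Big(\frac1m+\omega(2mh)\Big).
\]
For diffusion, moreover,
\[
\max_k\,(U_k'-L_k')\le C\big(m^{-2/(d+2)}+\omega(2mh)\big).
\]
For Lipschitz data, $m\simeq h^{-1/2}$ thus gives mean width $O(h^{1/2})$. For diffusion with Lipschitz data, $m\simeq h^{-(d+2)/(d+4)}$ gives maximal width $O(h^{2/(d+4)})$.
\end{The}

\begin{proof}
Consider the forms with the constant data $\bA(\bx_b)$ and $\tA(\bx_b)$ on the periodic grid with $m^d$ nodes, modulo constant functions. By the discrete Fourier transform, their generalized eigenvalues are the $\sigma_{b,i}$. Extension by zero embeds $V_{I_b^\circ}$ in this quotient space with codimension $r_b$ and preserves both constant-data forms. On $V_{I_b^\circ}$, the Rayleigh quotients for the true and the constant data differ at most by the factor $\kappa_b^2$. Hence~\eqref{inter} gives
\[
\kappa_b^{-2}\sigma_{b,i}\le\mu_{b,i}\le\kappa_b^2\sigma_{b,i+r_b},\qquad i=1,\dots,n_b,
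\]
and the enclosures follow from Theorem~\ref{thm1} and the form of~\eqref{gam}.

Write $t_\pm=t_\pm(\bx_b)$ and $\omega=\omega(2mh)$. Put $\sigma_{b,i}=t_-$ for $i\le0$ and $\sigma_{b,i}=t_+$ for $i>n_b+r_b$; the extended sequence is non-decreasing. We have $\kappa_b\le1+C\omega$, and~\eqref{range} holds here as well. The width of the $j$th pair of bounds of the group is therefore at most
\begin{equation}\label{sig}
\sigma_{b,j+r_b}-\sigma_{b,j-\rho_b}+C\omega .
\end{equation}
The sum over $j$ is at most $(r_b+\rho_b)D+C\omega N_b$, and $r_b+\rho_b\le Cm^{d-1}$. This proves the estimate of the mean.

For diffusion, \eqref{symb} gives $S_b(\bm\theta)=\bm\theta^T\bA(\bx_b)\bm\theta+O(|\bm\theta|^4)$, and similarly for $\widetilde S_b$. Comparison with the symbol of the Laplacian gives $\widetilde S_b(\bm\theta)\ge c|\bm\theta|^2$ on $[-\pi,\pi]^d$. Thus $|S_b/\widetilde S_b-f|\le C|\bm\theta|^2$ there, with $f$ from Lemma~\ref{lem3} for $\bx_0=\bx_b$.

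Put $\vartheta=\Lambda m^{-2/(d+2)}$. If $\vartheta>1$, the claim follows directly from~\eqref{sig}. Otherwise let $K=m\vartheta^{1/2}/4$. Then $K\vartheta\ge\Lambda^{1+d/2}/4$ and $\vartheta K^d=4^{-d}\Lambda^{1+d/2}m^{d-1}$. For a large fixed $\Lambda$, Lemma~\ref{lem3} shows that more than $r_b+\rho_b$ of the numbers $\sigma_{b,i}$, $1\le i\le n_b+r_b$, lie within $C\vartheta$ of any $t\in[t_-,t_+]$. The interval $(\sigma_{b,j-\rho_b},\sigma_{b,j+r_b})$ lies in $[t_-,t_+]$ and contains at most $r_b+\rho_b$ of them. Its length is therefore at most $2C\vartheta$.
\end{proof}

\subsection{General remarks}

We now ask whether a different use of local data could improve Theorem~\ref{thm1}. Consider the diffusion equation on $\Omega=(0,1)^d$ with Dirichlet conditions. We use linear elements on the standard Kuhn triangulation of the grid with step $1/n$, in which every cell is cut into $d!$ simplices sharing its main diagonal. We call the data \emph{admissible} if $\bA$ and $\tA$ are element-wise constant, diagonal, and positive definite, and if $\tA\le\bA\le2\tA$. As in~\eqref{mean}, no common bound on the contrast of $\tA$ is imposed.

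\begin{defi}
A \emph{local method of radius $m$} assigns a real number $\gamma_i$ to each interior node $\bx_i$. This number may depend arbitrarily on $i$ and $n$, but on the data only through their values in $\{\bx;\ |\bx-\bx_i|_\infty\le m/n\}$. The output $\widehat\lambda_1\le\dots\le\widehat\lambda_N$ is the sorted sequence of the $\gamma_i$.
\end{defi}

Each side of~\eqref{old} is a local method of radius $1$. For an $m$-regular partition, the sequences $L_k$ and $U_k$ are local methods of radius $O(m)$.

\begin{The}\label{thm5}
There is an absolute constant $c>0$ such that the following holds for every integer $m\ge1$, every positive multiple $n$ of $16m$, and every local method of radius $m$.
\begin{itemize}
\item[(a)] For some admissible data, $\frac1N\sum_k|\lambda_k-\widehat\lambda_k|\ge c/m$.
\item[(b)] Suppose that, for all admissible data with $\tA=\bm I$, we have $\widehat\lambda_k\le\lambda_k$ for all $k$ and $\lambda_{k-\rho}\le\widehat\lambda_k$ for all $k>\rho$. Then $\rho\ge cN/m$.
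\item[(c)] If $\widehat\lambda_N\le\lambda_N$ for all admissible data, then $\lambda_N-\widehat\lambda_N\ge2/5$ for some admissible data.
\end{itemize}
\end{The}

\begin{proof}
Every simplex has exactly one edge parallel to each axis, and every such edge with an interior end point belongs to $d!$ simplices. Given positive weights $w_e$ on the axis-parallel edges, take as the diagonal entries of $\bA$ on a simplex the weights of its corresponding edges. Then
\[
(v,v)_A=n^{2-d}\sum_{e=\{\bx,\bm y\}}w_e\,(v(\bx)-v(\bm y))^2 .
\]
Weights $\widetilde w_e$ define $\tA$ in the same way. The data are admissible if $\widetilde w_e\le w_e\le2\widetilde w_e$. We use integer coordinates for the nodes. A \emph{line} is a grid line parallel to the first axis, and the \emph{position} of a node is its first coordinate.

In each part we construct four sets of data, indexed by two switches $a_1,a_2\in\{0,1\}$. The regions affected by $a_1$ and by $a_2$ will be more than $2m$ grid steps apart in the first coordinate. Each $\gamma_i$ then depends on at most one switch. Writing $\Delta\Phi=\sum_{a_1,a_2}(-1)^{a_1+a_2}\Phi(a_1,a_2)$, we obtain for every function $\phi$
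\begin{equation}\label{add}
\Delta\sum_k\phi(\widehat\lambda_k)=\sum_i\Delta\phi(\gamma_i)=0 .
\end{equation}
Put $r=8m$, and let $j_0$ run through $0,2r,\dots,n-2r$. In (a) and (b), the switch $a_1$ affects the data only within one step of the positions $j_0+1$, and $a_2$ only within one step of the positions $j_0+r$. These regions are at least $r-3>2m$ steps apart.

(a) Consider the lines whose other coordinates are all odd. On each of them, call the nodes at positions $j_0+a_1<j<j_0+r+a_2$ \emph{free}. The free nodes form
\[
P=\frac{n}{2r}\Big(\frac n2\Big)^{d-1}\ge\frac N{64m}
\]
mutually non-adjacent chains of $s-1$ nodes, where $s=r+a_2-a_1$. On edges without a free end point put $w_e=\widetilde w_e=\tau$. On the other edges put $\widetilde w_e=1$, with $w_e=2$ if $e$ is parallel to the first axis and $w_e=1$ otherwise.

Multiply the basis functions of the non-free nodes by $\tau^{-1/2}$, and let $\tau\to\infty$. Both stiffness matrices converge to block diagonal matrices. Their blocks for the non-free nodes coincide. This common block is positive definite, because every non-free node is joined to $\partial\Omega$ by a path of non-free nodes. Up to the factor $n^{2-d}$, each chain contributes the blocks $2\mathsf T+2(d-1)\mathsf I$ and $\mathsf T+2(d-1)\mathsf I$, where $\mathsf T=\operatorname{tridiag}(-1,2,-1)$ has order $s-1$. The limiting spectrum therefore consists of the eigenvalue $1$ and of $P$ copies of
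\[
\psi(j/s),\quad j=1,\dots,s-1,\qquad\text{where}\quad\psi(x)=2-\frac{d-1}{d-\cos\pi x}.
\]
The function $\psi$ increases on $[0,1]$, and $\psi(0)=1$. On $[1/4,1/2]$ we have $\psi'\ge(d-1)\pi/(\sqrt2d^2)>2/5$.

Let $F=\{x\in[1/4,1/2];\ rx-\lfloor rx\rfloor<1/4\}$. This set has measure $1/16$. Let $\phi(t)$ be the measure of $\psi(F)\cap(-\infty,t)$. Then $\phi$ is $1$-Lipschitz, $\phi(1)=0$, and
\[
\Phi_s:=\sum_{j=1}^{s-1}\phi(\psi(j/s))=\int_F\psi'(x)\big(s-1-\lfloor sx\rfloor\big)\,{\rm d}x .
\]
For $x\in F$ we have $\lfloor(r+1)x\rfloor=\lfloor rx\rfloor$ and $\lfloor(r-1)x\rfloor=\lfloor rx\rfloor-1$. Consequently,
\[
\lim_{\tau\to\infty}\Delta\sum_k\phi(\lambda_k)=P(2\Phi_r-\Phi_{r-1}-\Phi_{r+1})=-P\int_F\psi'\,{\rm d}x<-\frac P{40}.
\]
Fix a sufficiently large $\tau$. By~\eqref{add} and the Lipschitz property, the four sums $\sum_k|\lambda_k-\widehat\lambda_k|$ add up to at least $P/40$. One of them is at least $P/160$.

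(b) Put $\widetilde w_e=1$ on all edges. Choose $\lfloor(n-1)/2\rfloor(n-1)^{d-2}$ disjoint pairs of adjacent interior lines. For each pair and each $j_0$, mark the edges of both lines between the positions $j_0+1$ and $j_0+r$. Also mark the edge joining the two lines at $j_0+1$ if $a_1=1$, and the one at $j_0+r$ if $a_2=1$. Put $w_e=2$ on the marked edges and $w_e=1$ elsewhere.

This gives $P'\ge cN/m$ disjoint marked subgraphs, none of which contains a boundary node. Each has one cycle if $a_1=a_2=1$, and no cycle otherwise. The rank of $\mathsf A-\widetilde{\mathsf A}$ is the number of edges in a spanning forest of the marked graph, namely
\[
P'\big(2(r-1)+a_1+a_2-a_1a_2\big).
\]
Let $\phi$ be the indicator function of $(-\infty,1]$. Then $\sum_k\phi(\lambda_k)$ is the nullity of $\mathsf A-\widetilde{\mathsf A}$, so $\Delta\sum_k\phi(\lambda_k)=P'$. By assumption, $0\le\sum_k\phi(\widehat\lambda_k)-\sum_k\phi(\lambda_k)\le\rho$ in all four cases. Now~\eqref{add} gives $P'\le2\rho$.

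(c) Take one interior line. On its first and last edge put $\widetilde w_e=1$, with $w_e=1+a_1$ and $w_e=1+a_2$, respectively. Put $w_e=\widetilde w_e=\tau$ on its other edges, and $w_e=\widetilde w_e=1/\tau$ on all remaining edges. Let $v_j$ be the value of $v$ at position $j$ on this line. Omitting the factor $n^{2-d}$, we have
\[
(v,v)_A-(v,v)_{\wA}=a_1v_1^2+a_2v_{n-1}^2,\qquad
(v,v)_{\wA}\ge v_1^2+v_{n-1}^2+\frac{\tau}{n-2}(v_1-v_{n-1})^2 .
\]
If exactly one switch equals $1$, it follows that $\lambda_N\le3/2+o(1)$ as $\tau\to\infty$. Each $\gamma_i$ of the case $a_1=a_2=1$ also occurs in one of these two cases. Hence $\widehat\lambda_N\le3/2+o(1)$ for $a_1=a_2=1$. In that case, however, the function equal to $1$ at the interior nodes of the line and to $0$ at all other nodes shows that $\lambda_N\ge2-o(1)$.
\end{proof}

Parts (a) and (b) show that the mean width $O(1/m)$ and the index shift $O(N/m)$ in Theorem~\ref{thm1} have optimal order. The latter is optimal even for Laplacian preconditioning. Part (c) shows that no local method can replace the mean by the maximum in~\eqref{mean} without further assumptions on the data.

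Several ideas used above have earlier sources. Cutting a domain into pieces and comparing eigenvalues is the classical bracketing technique~\cite[Chapter~VI]{CH}; formula~\eqref{gam} combines it with the argument of~\cite{LPZ}. Oscillating test functions are used in~\cite{GNS20,BNS} to find spectral points of the undiscretized operator, whereas Lemma~\ref{lem2} counts discrete eigenvalues. On structured grids, symbols and comparison with periodic problems are standard tools of the theory of generalized locally Toeplitz sequences~\cite{GLT}. The principle that absence of gaps turns convergence in distribution into uniform convergence appears in~\cite{BBM,BEG}. These results concern limits of matrix sequences, while ours give enclosures on a given mesh and need no limiting distribution. Local approximation of graph spectra in the mean is studied in~\cite{CKSV,JMSS}, and~\cite{JMSS} compares cycles of different lengths to obtain lower bounds. The two-switch argument is adapted from the proof of Minsky and Papert~\cite{MP} that diameter-limited perceptrons cannot recognize connectedness.

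Some limitations remain. We do not claim that the exponents $p/(p+d)$ and $2/(d+2)$ are optimal. For elasticity and for discontinuous data, Theorem~\ref{thm3} gives no rate, and in general it does not show that the widths are small outside the interior of $\Sigma$. The enclosures and the estimate~\eqref{mean} hold there as well.

\section{Conclusion}

Using the full spectra of small independent subproblems refines the bounds of~\cite{LPZ} and makes their width controllable for tensor data. Under (M), the mean width is $O(1/m)$ for diffusion and elasticity, which is the best worst-case order for a local method. For diffusion with continuous data and no Robin term, the intervals shrink uniformly over the entire spectrum as $m\to\infty$ and $mh\to0$, also on unstructured meshes. On uniform grids with Lipschitz data, algebraic convergence rates are obtained from explicit formulas and sorting. The best possible rate for the maximal width remains open.

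\end{document}
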